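# One Homomorphic Rule Makes Trace Equivalence of Bounded Protocols Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheval, Kremer and Rakotonirina proved that trace equivalence and similarity of bounded processes are decidable for constructor-destructor subterm convergent rewrite systems, and proposed to lift the subterm restriction. In this article we exhibit an obstacle that is specific to equivalence properties. We add to pairs and symmetric encryption one size-decreasing rule, which evaluates a free binary operation under encryption. Trace inclusion and simulation then become undecidable for sequential processes without else branches, and so do trace equivalence and similarity once a single binary choice is allowed. For the same rewrite system and bounded processes, we prove that static equivalence is in P, reachability is NP complete and diff-equivalence is coNP complete. Trace equivalence of simple processes without else branches is coNP complete as well. The case of labelled bisimilarity remains open.

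## 1 Introduction

Privacy goals of cryptographic protocols are commonly stated as equivalences between processes of the applied pi calculus. Bounding the number of sessions is the usual way to make them decidable. The procedure behind the DeepSec prover [CKR24] handles all bounded processes, including non-deterministic ones, provided the primitives form a constructor-destructor *subterm* convergent rewrite system. Its authors list the removal of the subterm restriction as future work.

Some restriction is needed, since static equivalence or reachability may already be undecidable. A more plausible hope is that trace equivalence is decidable whenever the simpler problems are: static equivalence, reachability, and the comparison of one symbolic execution with another. This is how the subterm case was settled, with non-determinism costing an exponential. We show that this hope fails for an elementary model of homomorphic encryption.

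### Contributions

Let $\mathcal R_{\mathsf{hom}}$ consist of the usual rules for pairs and symmetric encryption, together with

$$\mathsf{eval}(\mathsf{enc}(x,z),\mathsf{enc}(y,z))\to\mathsf{enc}(x\odot y,z),\tag{Eval}$$

where $\odot$ is a free constructor. We prove the results of Table 1.

| Problem | Bounded processes | Status for $\mathcal R_{\mathsf{hom}}$ |
|---|---|---|
| static equivalence | (frames) | P |
| reachability | all | NP complete |
| diff-equivalence | all pairs differing only in terms | coNP complete |
| trace equivalence | simple, positive | coNP complete |
| trace inclusion, simulation | sequential, positive | $\Pi^0_1$ complete |
| trace equivalence, similarity | sequential, positive, with one initial choice | $\Pi^0_1$ complete |

*Table 1: Summary of results. "Positive" means without else branches.*

**Undecidability.** The last two rows (Theorem 7) use one fixed rewrite system and a fixed number of actions. They persist if further primitives are added whose rules do not mention $\mathsf{enc}$. The exponential bound of [CKR24] on the size of attacks thus gives way to no computable bound at all.

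**Decidability.** The first four rows (Theorem 11) show that the undecidability is not inherited from a simpler problem. To our knowledge, this is the first theory for which static equivalence and reachability are decidable while bounded trace equivalence is not. The threshold is sharp: for sequential positive processes, $P\approx_t Q$ is in coNP and $P+Q\approx_t Q$ is undecidable. Hence no theory-independent algorithm decides trace equivalence, even with oracles for all of the first four problems.

### Related Work

For subterm theories, Baudet [Bau05] decides the equivalence of two positive constraint systems, which yields procedures for determinate processes [CCD13]. Non-determinism requires comparing *sets* of constraint systems [CCD11, CKR24]. Our results show that this step can cross the border of decidability. The Akiss procedure [CCCK16] accepts theories with the finite variant property, as $\mathcal R_{\mathsf{hom}}$ has, but in general it only approximates trace equivalence and may not terminate.

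Known negative results beyond subterm theories include the undecidability of deduction and static equivalence [AC06, BDE+24], and theories in which only the first is decidable [AC06, Bor06]. Chevalier [Che11] notes that active equivalence can be harder than reachability for this passive reason, and gives a sufficient condition for decidability. A gap between trace inclusion and trace equivalence is known for ping-pong protocols [CCD15], but it relies on unbounded replication. Reachability for a different homomorphic theory, in which ciphertexts can also be split, is studied in [ALL+10].

Our encoding of multiplication adapts Goldfarb's proof that second-order unification is undecidable [Gol81]. Levy and Veanes [LV00] showed that two occurrences of each second-order variable suffice for that problem. What we add is that one recipe, run against two statically equivalent frames, behaves like such a variable. Our upper bounds use saturation [AC06] and the replacement of attacker-built subterms by constants [RT03, Bau05]. They also need a second kind of replacement, by fresh homomorphic function symbols.

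### Article Outline

Section 2 presents the model and Section 3 proves undecidability. Section 4 states a small-attack property and derives the complexity results from it. Section 5 proves that property.

## 2 Model

We use the calculus of [CKR24].

### 2.1 Messages and cryptography

Terms are built from infinitely many public *constants*, secret *names*, variables, and finitely many *constructors* and *destructors*. A rewrite system is *constructor-destructor* if its finitely many rules have the form $f(l_1,\dots,l_n)\to r$, where $f$ is a destructor and the $l_i$ and $r$ contain no destructors or names.

A *message* is a ground term without destructors. The *value* $t{\downarrow}$ of a ground term is computed bottom-up. It is $\bot$ if some destructor has no applicable rule. Sizes of inputs and attacks are DAG sizes, whereas inductions on messages use tree size.

**Definition 1 (homomorphic systems).** The system $\mathcal R_{\mathsf{hom}}$ has the binary constructors $\langle\cdot,\cdot\rangle$, $\mathsf{enc}$ and $\odot$. Its rules are (Eval) and
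$$\mathsf{fst}(\langle x,y\rangle)\to x,\qquad \mathsf{snd}(\langle x,y\rangle)\to y,\qquad \mathsf{dec}(\mathsf{enc}(x,z),z)\to x.$$
More generally, a convergent constructor-destructor system is *homomorphic* if it contains (Eval) and no other rule mentions $\mathsf{enc}$, except possibly the decryption rule above.

The rules of $\mathcal R_{\mathsf{hom}}$ decrease size and do not overlap, so it is convergent.

**Trees.** A *product* is a term with root $\odot$. A *tree* $X$ is a term built from $\odot$ and holes $\square_1,\dots,\square_r$, each occurring any number of times. We write $X[\vec s]$ for the result of filling the holes, and $S^\odot$ for the closure of a set $S$ under $\odot$.

Let $X^{\mathsf{eval}}$ be $X$ with each $\odot$ replaced by $\mathsf{eval}$. Then
$$X^{\mathsf{eval}}[\mathsf{enc}(s_1,k),\dots,\mathsf{enc}(s_r,k)]{\downarrow}=\mathsf{enc}(X[\vec s],k).\tag{1}$$
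If $X$ is a product containing all $r$ holes, then $X^{\mathsf{eval}}$ fails on all tuples of messages not of this form.

### 2.2 Protocols

Processes are given by
$$P,Q::=0\ \mid\ (P\,|\,Q)\ \mid\ u(x).P\ \mid\ \overline u\langle v\rangle.P\ \mid\ \mathsf{if}\ u=v\ \mathsf{then}\ P\ \mathsf{else}\ Q.$$
A state consists of a multiset of processes and a *frame* $\Phi$, which maps $\mathsf{ax}_1,\dots,\mathsf{ax}_m$ to the messages output so far. A *recipe* is a name-free term over the $\mathsf{ax}_j$. We write $D(\Phi)$ for the set of messages $\xi\Phi{\downarrow}$ with $\xi$ a recipe.

The transitions are as follows.

- A visible action is labelled by a recipe for its channel. An input is also labelled by a recipe, whose value it receives. An output appends its value to the frame.
- An input and an output on the same channel may synchronise silently.
- A conditional silently takes its first branch if its test *succeeds*, that is, $u{\downarrow}=v{\downarrow}\ne\bot$. Otherwise it takes the second.
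- A parallel composition splits silently.

Channels and transmitted values must differ from $\bot$. A *trace* is the sequence of visible labels of a run.

A process is *positive* if all its else branches are $0$. It is *sequential* if it has no parallel composition and uses one constant as its only channel. It is *simple* if it is a parallel composition of sequential processes with distinct channels. As in [CKR24], $P+Q$ abbreviates $\overline s\langle s\rangle\,|\,s(x).P\,|\,s(y).Q$ for a fresh name $s$ and fresh variables $x,y$.

### 2.3 Security properties

For frames with the same domain, $\Phi\sqsubseteq\Psi$ means that every test between recipes that succeeds in $\Phi$ succeeds in $\Psi$. Equivalently, there is a *morphism* from $\Phi$ to $\Psi$. This is a map $h$ from $D(\Phi)$ to messages that fixes constants, sends $\Phi(\mathsf{ax}_j)$ to $\Psi(\mathsf{ax}_j)$, and commutes with every successful application of a function symbol. *Static equivalence* $\Phi\sim\Psi$ is inclusion in both directions.

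*Trace inclusion* $P\sqsubseteq_t Q$ holds if each run of $P$ is matched by a run of $Q$ with the same trace and a statically equivalent final frame. *Simulation* $\sqsubseteq_s$ is the largest relation between states with statically equivalent frames in which each transition on the left can be matched on the right, up to silent steps, so as to reach related states. *Trace equivalence* $\approx_t$ and *similarity* $\approx_s$ require these preorders in both directions.

*Reachability* asks whether some run outputs on a given constant channel.

A *schedule* is a run with the recipes left out. It records which subprocesses move, by which rules, and which branches are taken. Two processes that differ only in their terms are *diff-equivalent* [BAF08, CKR20] if every schedule, with any choice of recipes, is executable in both or in neither, and in the first case yields statically equivalent frames.

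## 3 Undecidability

We fix a homomorphic rewrite system.

**Core of the reduction.** Suppose that $P$ publishes encryptions of $s_1,\dots,s_r$ under a secret key, while $Q$ publishes encryptions of $t_1,\dots,t_r$. By (1), the attacker can choose a tree $X$, after which $P$ receives an encryption of $X[\vec s]$ and $Q$ one of $X[\vec t\,]$. Each process checks one equation, so together they constrain the same unknown $X$ twice. We must also ensure that no choice of inputs makes the published ciphertexts distinguishable, since that would be an attack in itself.

### 3.1 Sealed frames

A tuple $\vec s$ of messages is *independent* if $X\mapsto X[\vec s]$ is injective. By induction on trees, it suffices that the entries are distinct and that none equals $X[\vec s]$ for a product $X$. In particular, tuples of length one are independent.

A *secret* is a name, or a product whose left factor is a name.

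**Lemma 2 (sealed frames).** *Let $\kappa_1,\dots,\kappa_q$ be distinct secrets, and likewise $\lambda_1,\dots,\lambda_q$. For each $j$, let $\vec s_j,\vec t_j$ be independent tuples of equal length. Let $\Phi$ list the messages $\mathsf{enc}(s_{j,i},\kappa_j)$, and let $\Psi$ list the messages $\mathsf{enc}(t_{j,i},\lambda_j)$ in the same order. Then $\Phi\sim\Psi$.*

*Moreover, if $\xi\Phi{\downarrow}=\mathsf{enc}(s,\kappa_j)$, then for some tree $X$ we have $s=X[\vec s_j]$ and $\xi\Psi{\downarrow}=\mathsf{enc}(X[\vec t_j],\lambda_j)$.*

*Proof.* Call the pairs $(\mathsf{enc}(X[\vec s_j],\kappa_j),\mathsf{enc}(X[\vec t_j],\lambda_j))$ *sealed*. Let $B$ be the least relation that contains the sealed pairs and all pairs $(c,c)$ of constants, and is closed under constructors componentwise.

No component of a pair in $B$ is a name, hence none is a secret. So a pair of ciphertexts in $B$ is either sealed, with both keys secret, or obtained by closure, with neither key secret.

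For $(u,v),(u',v')\in B$ we have $u=u'$ iff $v=v'$. Indeed, suppose $u=u'$. If one pair is sealed then both are, with the same $j$ and, by independence, the same $X$. Otherwise we conclude by induction on the immediate subterms. The converse is symmetric.

Next, a destructor applied to $B$-related arguments either fails on both sides or gives related results. By symmetry, assume that a rule applies on the left.

- *Decryption.* The key is a component of a pair in $B$, so the pair of ciphertexts is not sealed. Its plaintexts and keys are therefore related, and the right key matches by injectivity.
- *(Eval).* Either both pairs are sealed with the same $j$, and so is the result, or neither is sealed, and we conclude as for decryption.
- *Any other rule.* Its patterns do not mention $\mathsf{enc}$, so they only traverse constants and pairs obtained by closure. Repeated variables agree on the right by injectivity. The two instances of the right-hand side are related by closure.

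Thus every recipe fails in both frames or has $B$-related values. Both claims follow. ∎

### 3.2 Encoding arithmetic

Fix distinct constants $a,b,\mathsf{nil}$. A *constraint* $(\vec s\,;s)\bowtie(\vec t\,;t)$ consists of terms built from $\odot$, constants and variables, with $\vec s$ and $\vec t$ of equal length. An assignment of messages to variables satisfies it if, under this assignment, some tree $X$ has $X[\vec s]=s$ and $X[\vec t\,]=t$.

Let $T_0=\square_1$ and $T_{n+1}=T_n\odot T_n$, so that $T_n[T_m[u]]=T_{n+m}[u]$. The *numeral* for $n$ is $T_n[a]$.

**Lemma 3 (numerals and addition).**

1. *The constraint $(a;y)\bowtie(a\odot a;\ y\odot y)$ holds iff $y$ is a numeral.*
2. *The constraint $(a;a)\bowtie(y;T_n[a])$ holds iff $y=T_n[a]$.*
3. *If $y_i=T_{n_i}[a]$, then $(a;y_1)\bowtie(y_2;y_3)$ holds iff $n_1+n_2=n_3$.*

*Proof.* In item 2 the left side forces $X=\square_1$, and in item 3 it forces $X=T_{n_1}$. Both items follow.

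Item 1 amounts to showing that $X[T_1]=X\odot X$ iff $X$ is some $T_n$. Each $T_n$ is a solution. Conversely, let $X=X_1\odot X_2$ be a solution. Then $X_1[T_1]=X=X_2[T_1]$, so $X_1=X_2$ and $X_1[T_1]=X_1\odot X_1$. We conclude by induction. ∎

**Lemma 4 (multiplication).** *Let $y_i=T_{n_i}[a]$ for $i=1,2,3$. Then $n_1n_2=n_3$ iff some values of $y',y''$ satisfy*
$$(a;y_2)\bowtie(b;y'),$$
$$\big(a,\ b,\ (y_3\odot y')\odot\mathsf{nil}\ ;\ (a\odot b)\odot y''\big)\bowtie\big(y_1,\ b\odot b,\ \mathsf{nil}\ ;\ y''\big).$$

*Proof.* The first constraint says that $y'=T_{n_2}[b]$. Put
$$q=y_3\odot y',\quad \vec s=(a,b,q\odot\mathsf{nil}),\quad \vec t=(y_1,b\odot b,\mathsf{nil}),\quad p_i=T_{in_1}[a]\odot T_i[b].$$
Consider the equations
$$X[\vec s]=p_i\odot X[\vec t\,].\tag{$E_i$}$$
The second constraint is satisfiable iff $(E_0)$ has a solution. Let $Y_i$ be $p_i$ with $a,b$ replaced by $\square_1,\square_2$. It is the only tree with $Y_i[\vec s]=p_i$, because $\mathsf{nil}$ does not occur in $p_i$. Also $Y_i[\vec t\,]=p_{i+1}$. Therefore:

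- $\square_1$ and $\square_2$ do not solve $(E_i)$;
- $\square_3$ solves $(E_i)$ iff $q=p_i$;
- $Y\odot X'$ solves $(E_i)$ iff $Y=Y_i$ and $X'$ solves $(E_{i+1})$.

Hence $(E_0)$ is solvable iff $q=p_j$ for some $j$. This means $j=n_2$ and $n_3=jn_1$. ∎

Let $\mathcal E$ be a finite system of equations over $\mathbb N$ of the forms $y=n$, $y_1+y_2=y_3$ and $y_1y_2=y_3$. We call its variables *numeric*. Impose item 1 of Lemma 3 on each of them, and translate each equation as above, with fresh *auxiliary* variables $y',y''$ for each multiplication. This gives a system of constraints
$$\Gamma=\{(\vec s_j;s_j)\bowtie(\vec t_j;t_j)\}_{j=1}^p.$$
It is satisfiable iff $\mathcal E$ is, and its solutions contain only $\odot,a,b,\mathsf{nil}$.

**Lemma 5 (independence).** *If the numeric variables take values in $\{a\}^\odot$, then all tuples $\vec s_j,\vec t_j$ are independent, whatever the values of the auxiliary variables.*

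*Proof.* Only the two triples of Lemma 4 need checking, and each has distinct entries. In the first, $q\odot\mathsf{nil}=X[\vec s]$ for a product $X$ would require $\mathsf{nil}$ to be an entry. In the second, $b\odot b=X[\vec t\,]$ for a product $X$ would require $b$ to be an entry. Finally, a product $X$ with $y_1=X[\vec t\,]$ cannot contain $\square_1$, for reasons of size. Nor can it contain $\square_2$ or $\square_3$, since $b$ and $\mathsf{nil}$ do not occur in $y_1$. ∎

### 3.3 Formal construction

Let $c$ be a constant and let $k,k_0,\dots,k_p$ be distinct names. The processes $P$ and $Q$ use the channel $c$ and begin with the same prefix:

1. output $\mathsf{enc}(a,k_0)$;
2. input all variables of $\Gamma$;
3. for each numeric variable $y$, input $x_y$ and test $x_y=\mathsf{enc}(y,k_0)$.

They continue as follows.

| Step | $P$ | $Q$ |
|---|---|---|
| 4 | output all $\mathsf{enc}(s_{j,i},k_j)$ | output all $\mathsf{enc}(t_{j,i},k_j)$ |
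| 5 | input $z_1,\dots,z_p$ | input $z_1,\dots,z_p$ |
| 6 | test $z_j=\mathsf{enc}(s_j,k_j)$ for all $j$ | |
| 7 | output $\mathsf{enc}(a,k\odot a)$ | output $\mathsf{enc}(a,k\odot Z)$ |
| 8 | output $\mathsf{enc}(a,k\odot b)$ | output $\mathsf{enc}(a,k\odot Z')$ |

Here $Z=z_1\odot(z_2\odot(\cdots z_p))$, and $Z'$ is $Z$ with each $z_j$ replaced by $\mathsf{enc}(t_j,k_j)$. Both processes are sequential and positive, and neither contains a destructor.

**Proposition 6 (correctness of the reduction).** *$P\not\sqsubseteq_t Q$ iff $\mathcal E$ has a solution.*

*Proof.* In a sequential process the trace determines the frame. Consider a trace of $P$. The process $Q$ executes the prefix identically.

If the trace goes beyond the prefix, then Lemma 2, applied to the frame $\{\mathsf{ax}_1\mapsto\mathsf{enc}(a,k_0)\}$, shows that the numeric variables have values in $\{a\}^\odot$. By Lemmas 5 and 2, the frames of $P$ and $Q$ stay statically equivalent throughout Step 4. So the recipes of Step 5 also succeed in $Q$. As $Q$ makes no further test, it can execute the whole trace.

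By Lemma 2, the frames are still equivalent after Step 7. They are also equivalent after Step 8, unless $Z$ and $Z'$ have the same value. In that case they are not, since the last two messages are equal in $Q$ and different in $P$.

Thus $P\not\sqsubseteq_t Q$ iff, after some execution of the prefix and of Step 4, there is for each $j$ a recipe with value $\mathsf{enc}(s_j,k_j)$ in $P$ and $\mathsf{enc}(t_j,k_j)$ in $Q$. By Lemma 2 and (1), such recipes exist iff the values received in Step 2 satisfy $\Gamma$. Finally, the attacker can send any solution of $\Gamma$ in Step 2 and pass Step 3 using (1). ∎

**Theorem 7 (undecidability).** *For every homomorphic rewrite system, each of the problems*
$$P\sqsubseteq_tQ,\qquad P\sqsubseteq_sQ,\qquad P+Q\approx_tQ,\qquad P+Q\approx_sQ$$
*is $\Pi^0_1$ complete for sequential positive $P$ and $Q$. This holds even if $P$ is fixed and $Q$ is fixed up to one ground subterm.*

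*Proof.* The four statements are equivalent for sequential processes. First, simulation implies trace inclusion. Conversely, a state of a sequential process offers either one silent transition or only visible transitions, each determined by its label. So if $P\sqsubseteq_tQ$, the pairs of states reached from $P$ and $Q$ by a common trace form a simulation. Lastly, $P+Q$ silently becomes $P$ or $Q$, alongside a blocked process. Hence it simulates $Q$, and it lies below $Q$ in either preorder iff $P$ does.

By the Davis–Putnam–Robinson–Matiyasevich theorem [Mat93], there is a fixed system $\mathcal E_0$ with a variable $y_0$ such that the set of $n$ for which $\mathcal E_0\cup\{y_0=n\}$ is solvable is $\Sigma^0_1$ complete. Proposition 6 gives hardness, and $n$ only affects the term $T_n[a]$ inside $Z'$.

For membership, a process has finitely many runs with a given trace, and static inequivalence is witnessed by a test. So a failure of trace inclusion has a finite, checkable witness. ∎

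## 4 Structure of the decision procedures

From now on the rewrite system is $\mathcal R_{\mathsf{hom}}$. The attack in Section 3 has to satisfy equations in two frames. For the remaining problems, an attack only needs to satisfy equations in one frame and to *violate* one in the other. We show that such attacks can be made small.

### 4.1 Scripts

**Definition 8 (script, play).** A *script* $\mathcal S$ consists of:

- input variables $x_1,\dots,x_n$ with *levels* $d_i\in\{0,\dots,m\}$;
- output terms $o_1,\dots,o_m$, where $o_j$ only contains variables of level less than $j$;
- finitely many tests $u=v$ over the input variables.

Two scripts are *compatible* if they have the same variables, levels and number of outputs.

A *play* is a tuple $\xi$ of recipes, with $\xi_i$ over $\mathsf{ax}_1,\dots,\mathsf{ax}_{d_i}$. It gives every term a value, possibly $\bot$, by induction on levels: $x_i$ has the value of $\xi_i$, and $\mathsf{ax}_j$ that of $o_j$. The play is *valid* if no $x_i$ or $o_j$ has value $\bot$. The outputs then form a frame $\Phi$, and $\Phi_d$ denotes its first $d$ entries.

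A schedule of a process determines a script of polynomial size. Each recipe becomes an input variable, and each visible output gives an output term. Silent communications are performed by substitution. Tests record the conditionals, the equalities between channels, and the definedness $v=v$ of silently transmitted terms. A play executes the schedule iff it is valid, the tests of the else steps fail, and all other tests succeed.

### 4.2 The key tool: small plays

The next two statements are proved in Section 5.

**Theorem 9 (small plays).** *Let $\mathcal S,\mathcal S'$ be compatible scripts whose largest input level is $\ell$ (or $0$ if there are no inputs). Let $\xi$ be valid for both, with frames $\Phi,\Psi$ such that $\Phi_\ell\sqsubseteq\Psi_\ell$. There is a play $\eta$, of size polynomial in $|\mathcal S|+|\mathcal S'|$, such that:*

1. *$\eta$ is valid for $\mathcal S$, and tests of $\mathcal S$ that succeed under $\xi$ succeed under $\eta$;*
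2. *tests of $\mathcal S$ or $\mathcal S'$ that fail under $\xi$ fail under $\eta$;*
3. *if $\eta$ is valid for $\mathcal S'$ and its frames satisfy $\Phi^\eta\sqsubseteq\Psi^\eta$, then $\Phi\sqsubseteq\Psi$.*

**Proposition 10 (passive attackers).** *Static equivalence for $\mathcal R_{\mathsf{hom}}$ is in P.*

### 4.3 Complexity

**Theorem 11 (complexity).** *For $\mathcal R_{\mathsf{hom}}$ and bounded processes, reachability is NP complete. Diff-equivalence is coNP complete, and so is trace equivalence of simple positive processes.*

*Proof.* A schedule and a play can be checked in polynomial time, using Proposition 10 to compare frames. For the upper bounds it therefore suffices to find witnesses of polynomial size.

*Reachability.* Apply Theorem 9 with $\mathcal S'=\mathcal S$, adding a test that the last channel is the required constant.

*Diff-equivalence.* Take a counterexample $\xi$ with a shortest schedule. Both processes execute all steps but the last, and reach statically equivalent frames. There are two cases.

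▷ *Only one process can take the last step.* We may assume that this is not an else step, since otherwise only the other process can take the corresponding then step. Let $\mathcal S$ be the script of the process that can move, and $\mathcal S'$ the other script. If the last step outputs $v$, record the test $v=v$ in place of this output, in both scripts.

By static equivalence, $\xi$ is valid for both scripts. Some test of the last step fails in $\mathcal S'$. By items 1 and 2, $\eta$ executes the schedule in the first process only.

▷ *Both take the last step, and the frames become inequivalent.* This step is an output, so $\ell<m$ and $\Phi_\ell\sim\Psi_\ell$. By symmetry, assume $\Phi\not\sqsubseteq\Psi$. Then $\eta$ executes the schedule in the first process. If it also does so in the second, the frames are inequivalent by item 3.

*Simple positive processes.* Take a shortest distinguishing trace. The frames before its last action are equivalent, so we may replace channel recipes by the constants they denote.

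There are no silent communications. The sequence of channels and directions thus determines at most one script for each process, with no channel variables, whose tests are those guarding the actions performed. The process executes the trace iff the play is valid and all these tests succeed. If one process has no such script, proceed as for reachability in the other. Otherwise the two cases above apply unchanged.

*Lower bounds.* Given a 3-CNF formula, consider the following sequential positive process. For each clause $C$, it outputs under a fresh name $k_C$ the encryptions of all triples of constants $0,1$ that satisfy $C$. It inputs a value $x_i$ for each variable of the formula. Then, for each clause $C$ on variables $x_i,x_j,x_l$, it inputs $z_C$ and tests
$$z_C=\mathsf{enc}(\langle x_i,\langle x_j,x_l\rangle\rangle,k_C).$$
By Lemma 2, a deducible ciphertext under $k_C$ whose plaintext is a pair must be one of those published. So the tests can be passed iff the formula is satisfiable. For reachability, end with an output on a new channel. For the equivalences, compare the endings $\overline c\langle0\rangle$ and $\overline c\langle1\rangle$. ∎

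**Corollary 12 (size of attacks).** *For $\mathcal R_{\mathsf{hom}}$, no computable function of the processes bounds the size of a smallest trace witnessing a failure of trace equivalence.*

*Proof.* Up to renaming fresh constants, there are finitely many traces of a given size, and each can be checked by Proposition 10. A computable bound would contradict Theorem 7. ∎

## 5 Generation of small plays

Fix $\mathcal S,\mathcal S',\xi$ as in Theorem 9. Write $D_d=D(\Phi_d)$ and $D=D_m$. We first replace the parts of messages that $\mathcal S$ does not inspect by fresh symbols. We then implement these symbols by small trees.

### 5.1 Relevant messages

Let $V$ be the set of values other than $\bot$ that the variables and subterms of $\mathcal S$ take under $\xi$. Let $S_0$ consist of $V$ and the immediate subterms of its elements. Put
$$S=S_0\cup\{u\mid \mathsf{enc}(u,k)\in S_0,\ u\text{ a product}\},\qquad S^+=S\cup\{\mathsf{enc}(s,k)\mid s,k\in S\}.$$
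These sets have polynomially many elements. We call $v\in S^+$:

- *rigid* if its immediate subterms belong to $S$;
- *hollow* if it is not rigid and $v=v_1\odot v_2$ with $v_1,v_2\in S^\odot$;
- *opaque* otherwise.

Names and constants in $S$ are rigid, as are all elements of $V$ and of $S^+\setminus S$. So is the plaintext produced by any successful $\mathsf{eval}$ in $\mathcal S$.

Cutting a hollow $v$ at its topmost proper subterms in $S$ gives $v=W_v[\vec s_v]$. Here $\vec s_v$ lists distinct elements of $S$, and every hole occurs in $W_v$. The subterms strictly between the root and the cut are the *inner nodes* of $v$. They are products outside $S^+$. For a rigid product $v=s_1\odot s_2$, we put $W_v=\square_1\odot\square_2$ and $\vec s_v=(s_1,s_2)$.

**Lemma 13 (origin of opaque messages).** *If $v$ is opaque, there is a $d\le\ell$ such that $v$ is not a subterm of $\Phi_d$ and both immediate subterms of $v$ are in $D_d$.*

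*Proof.* Evaluate, bottom-up, the recipes of level 0, then $o_1$, then the recipes of level 1, and so on, leaving the tests to the end. An evaluation *creates* the subterms of its value that occur in no earlier value.

A name, constant or constructor can only create its own value. An $\mathsf{eval}$ can only create its value and the plaintext of that value. Other evaluations create nothing. Everything created by a term of $\mathcal S$ is rigid. So $v$ is created within a recipe of some level $d\le\ell$, and it does not occur in $\Phi_d$.

If a constructor creates $v$, we are done. Otherwise $v$ is $u_1\odot u_2$ or $\mathsf{enc}(u_1\odot u_2,k)$, created by applying $\mathsf{eval}$ to $\mathsf{enc}(u_1,k),\mathsf{enc}(u_2,k)\in D_d$. If $k\in D_d$, decryption gives the claim.

Suppose that $k\notin D_d$. Then every ciphertext $\mathsf{enc}(u,k)$ created so far has $k\in S$ and $u\in S^\odot$. This follows by induction, since it is either rigid or obtained by $\mathsf{eval}$ from two earlier such ciphertexts. Hence $k\in S$ and $u_1,u_2\in S^\odot$. If $v=u_1\odot u_2$, it is not opaque. If $v$ is the ciphertext, it belongs to $S_0$, so its plaintext belongs to $S$ and $v$ is rigid. Both cases are contradictory. ∎

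### 5.2 Generic symbols

For each opaque $v$, pick a distinct constant $c_v$ that does not occur in $\mathcal S$, $\mathcal S'$ or $\xi$. For each hollow $v$, extend the signature by a constructor $w_v$ and a destructor $\mathsf{eval}_v$ of arity $r=|\vec s_v|$, with the rule
$$\mathsf{eval}_v(\mathsf{enc}(x_1,z),\dots,\mathsf{enc}(x_r,z))\to\mathsf{enc}(w_v(x_1,\dots,x_r),z).$$
For a rigid product $v$, let $w_v$ and $\mathsf{eval}_v$ denote $\odot$ and $\mathsf{eval}$.

Define a map $g$ on $S^+$ by induction on size. It fixes names and constants, and otherwise
$$g(v)=\begin{cases}f(g(v_1),g(v_2))&\text{if }v=f(v_1,v_2)\text{ is rigid},\\ w_v(g(\vec s_v))&\text{if }v\text{ is hollow},\\ c_v&\text{if }v\text{ is opaque}.\end{cases}$$

A *specialisation* $\theta$ maps extended messages to ordinary ones, replacing each $w_v$ by $W_v$ and each $c_v$ by some message. Put $\overline{w_v}=W_v$ and $\overline{\mathsf{eval}_v}=W_v^{\mathsf{eval}}$, and let $\overline f=f$ for the original function symbols. Inspecting the rules and using (1), we get for every $f$ of positive arity
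$$f(\vec t\,){\downarrow}=t\ne\bot\quad\Longrightarrow\quad\overline f(\theta\vec t\,){\downarrow}=\theta t.\tag{2}$$

### 5.3 Saturation

A *step* from $v_1,\dots,v_r\in S^+$ to $v\in S^+$ is an identity $f(g(v_1),\dots,g(v_r)){\downarrow}=g(v)$, where $r\geq1$ and $f$ belongs to the extended signature. The specialisation $c_v\mapsto v$ undoes $g$. So by (2), every step satisfies $\overline f(\vec v){\downarrow}=v$.

Let $G_d$ be the least subset of $S^+$ that is closed under steps and contains the entries of $\Phi_d$, the constants of $S$, and the opaque elements of $D_d$. Then $G_d\subseteq D_d$.

Generate $G_0,G_1,\dots,G_m$ in this order. When $v$ is first added, give it the corresponding extended recipe $\rho(v)$: an axiom, the constant $v$, the constant $c_v$, or $f(\rho(v_1),\dots,\rho(v_r))$. For $v\in G_d$, this recipe only uses $\mathsf{ax}_1,\dots,\mathsf{ax}_d$ and has value $g(v)$ in $g(\Phi_d)$. Together these recipes form a DAG with at most $|S^+|$ nodes.

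The *generators* at level $d$ are the elements of $G_d$ that are subterms of $\Phi_d$. Let $C_d$ be the closure of the generators and all constants under the three original constructors and successful applications of $\mathsf{eval}$.

**Lemma 14 (locality).** *For every $d$:*

1. *If $v\in S$ is a non-opaque product with immediate subterms in $C_d$, then its inner nodes and the entries of $\vec s_v$ are in $C_d$.*
2. *Let $u=u_1\odot u_2\in S$ and $k\notin C_d$, with $\mathsf{enc}(u_1,k),\mathsf{enc}(u_2,k)\in C_d$. Then $u$ is not opaque, and $\mathsf{enc}(t,k)\in C_d$ whenever $t$ is an inner node of $u$ or an entry of $\vec s_u$.*
3. *$D_d=C_d$ and $D_d\cap S^+=G_d$.*

*Proof.* Clearly $C_d\subseteq D_d$, and the sets $C_d$ increase with $d$. We use induction on $d$. For an opaque generator, the level given by Lemma 13 is less than $d$. So the induction hypothesis yields:

(†) the immediate subterms of an opaque generator belong to $C_d$.

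*Item 1.* A product outside $S^+$ is neither a generator nor a result of $\mathsf{eval}$. So it belongs to $C_d$ only if its factors do. Descend through $W_v$.

*Item 2.* Let $\mathsf{enc}(t,k)\in C_d$ with $t\notin S$. It is not rigid, and by (†) it is not an opaque generator. It is not built by $\mathsf{enc}$ either, as $k\notin C_d$. Hence it is built by $\mathsf{eval}$, so $t=t_1\odot t_2$ with $\mathsf{enc}(t_i,k)\in C_d$. Descending from $u_1$ and $u_2$ until we meet $S$ gives both claims.

*Item 3.* We first show:

(‡) if $\mathsf{enc}(u,k)\in C_d$, and $k\in G_d$ or $k\notin S$, then $u\in C_d$.

Use induction on the derivation of the ciphertext. The case of $\mathsf{enc}$ is immediate, that of $\mathsf{eval}$ follows by induction, and opaque generators are covered by (†). For a rigid generator we have $u,k\in S$, so $k\in G_d$, and a $\mathsf{dec}$ step makes $u$ a generator.

Next we show that each $v\in C_d\cap S^+$ belongs to $G_d$, by induction on its size. This is immediate for generators, constants and opaque messages. Two cases remain.

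▷ *$v$ is built by a constructor from elements of $C_d$.* If $v$ is rigid, apply the induction hypothesis to its immediate subterms and take one step. If $v$ is hollow, use item 1, the induction hypothesis for $\vec s_v$, and a $w_v$ step.

▷ *$v=\mathsf{enc}(u,k)$ is rigid and built by $\mathsf{eval}$.* If $k\in C_d$, then $k\in G_d$ by induction and $u\in C_d$ by (‡), so the previous case applies. Otherwise item 2 shows that the smaller messages $\mathsf{enc}(s,k)$, for $s$ in $\vec s_u$, belong to $C_d\cap S^+$. Conclude by induction and an $\mathsf{eval}_u$ step.

Together with (‡), this shows that $C_d$ is closed under decryption. It is also closed under projections. Indeed, a pair in $C_d$ is built by pairing, or is covered by (†), or is a rigid generator whose components are generators by one step. As $C_d$ contains the entries of $\Phi_d$, it equals $D_d$. ∎

### 5.4 The generic play

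Let $v_i$ be the value of $x_i$ in $\mathcal S$ under $\xi$. By Lemma 14, $v_i\in G_{d_i}$. So $(\rho(v_1),\dots,\rho(v_n))$ is a play over the extended signature. We call this play, and the values it produces, *generic*.

Let $h_0$ be the morphism from $\Phi_\ell$ to $\Psi_\ell$. Opaque messages belong to $D_\ell$ by Lemma 13. We may therefore define the specialisation $\theta$ by $c_v\mapsto h_0(v)$.

**Lemma 15 (generic values).**

1. *If a term of $\mathcal S$ has value $v\ne\bot$ under $\xi$, its generic value is $g(v)$.*
2. *If a term of $\mathcal S'$ has generic value $t\ne\bot$, its value under $\xi$ is $\theta t$.*
3. *If $v\in G_\ell$ and $\rho(v)$ has generic value $t\ne\bot$ in $\mathcal S'$, then $\theta t=h_0(v)$.*

*Proof.* We use induction along the order of evaluation.

For item 1, input variables are handled by the defining property of $\rho$. For a function application, the arguments and the result belong to $V$ and are therefore rigid. So is the new plaintext in the case of $\mathsf{eval}$. Hence $g$ commutes with the application.

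We prove items 2 and 3 together. If $\rho(v)=\mathsf{ax}_j$, item 2 for the $j$-th output gives $\theta t=\Psi(\mathsf{ax}_j)=h_0(v)$. If $\rho(v)$ is $v$ or $c_v$, item 3 holds by definition. If $v$ was added by a step with symbol $f$, then (2) and the induction hypothesis give
$$\theta t=\overline f(h_0(\vec v)){\downarrow}=h_0(\overline f(\vec v){\downarrow})=h_0(v).$$
Item 2 for $x_i$ follows, since $h_0(v_i)=\xi_i\Psi{\downarrow}$. It is immediate for names and constants, and follows from (2) for other terms. ∎

A recipe is *basic* if it is an axiom, some $\rho(v)$, or one function symbol applied to recipes of the form $\rho(v)$.

**Lemma 16 (basic tests suffice).** *Suppose that the generic play is valid for $\mathcal S'$, with frame $\Psi^g$. Suppose also that every test between basic recipes that succeeds in $g(\Phi)$ succeeds in $\Psi^g$. Then $\Phi\sqsubseteq\Psi$.*

*Proof.* We construct a morphism $h$. For $v\in G_m=D\cap S^+$, put $h(v)=\theta(\rho(v)\Psi^g{\downarrow})$. This is defined because the test $\rho(v)=\rho(v)$ succeeds. The hypothesis, (2) and Lemma 15 give the following facts.

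- **(a)** $h(\Phi(\mathsf{ax}_j))=\Psi(\mathsf{ax}_j)$ for all $j$, and $h=h_0$ on $G_\ell$.
- **(b)** Every step within $G_m$ from $\vec v$ to $v$, with symbol $f$, satisfies $\overline f(h(\vec v)){\downarrow}=h(v)$.
- **(c)** For $k\notin D$, the ciphertexts in $G_m$ with key $k$ are mapped to ciphertexts with a common key.

For (c), any two such ciphertexts $e,e'$ are rigid by Lemma 13. Thus $\mathsf{eval}(\rho(e),\rho(e'))$ succeeds in $g(\Phi)$, and hence in $\Psi^g$.

We extend $h$ to $v\in D\setminus S^+$ by induction on size. By Lemma 14, one of three cases occurs.

- If $v$ is a constant, put $h(v)=v$.
- If $v=f(v_1,v_2)$ with $v_1,v_2\in D$, put $h(v)=f(h(v_1),h(v_2))$.
- Otherwise $v=\mathsf{eval}(e_1,e_2){\downarrow}$ for unique $e_1,e_2\in D$, with a key $k\notin D$. Put $h(v)=\mathsf{eval}(h(e_1),h(e_2)){\downarrow}$. This succeeds and preserves the common key of (c).

The map $h$ fixes all constants, since those of $S$ lie in $G_\ell$. We now prove the following by induction on the size of $v\in D$.

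1. If $v=f(v_1,v_2)$ with $v_1,v_2\in D$, then $h(v)=f(h(v_1),h(v_2))$.
2. If $v=\mathsf{eval}(e_1,e_2){\downarrow}$ with $e_1,e_2\in D$, then $h(v)=\mathsf{eval}(h(e_1),h(e_2)){\downarrow}$.
3. If $v\in D_\ell$, then $h(v)=h_0(v)$.

For $v\in S^+$, claim 3 already holds by (a) and Lemma 14.

*Claim 1.* This holds by definition outside $S^+$, and by (b) for rigid $v$. If $v$ is opaque, then $v,v_1,v_2\in D_\ell$, and we use claim 3 and the morphism $h_0$. If $v$ is hollow, its inner nodes and $\vec s_v$ lie in $D$ by Lemma 14(1). Unfolding the definition of $h$ on the inner nodes gives $h(v_1)\odot h(v_2)=W_v[h(\vec s_v)]$. This is $h(v)$ by (b).

*Claim 2.* Write $v=\mathsf{enc}(u,k)$. If $k\in D$, the plaintexts involved are in $D$, and we apply claim 1 to $v,u,e_1,e_2$. Let $k\notin D$. For $v\notin S^+$ the claim is the definition of $h$.

For $v\in S^+$, Lemma 13 shows that $v$ is rigid, so Lemma 14(2) applies to $u$. For an inner node $t$ of $u$, the message $\mathsf{enc}(t,k)\in D$ is neither rigid nor opaque, so it lies outside $S^+$. Unfolding the definition of $h$ gives
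$$\mathsf{eval}(h(e_1),h(e_2)){\downarrow}=W_u^{\mathsf{eval}}\big[(h(\mathsf{enc}(s,k)))_{s\text{ in }\vec s_u}\big]{\downarrow}.$$
This is $h(v)$ by (b) for the $\mathsf{eval}_u$ step.

*Claim 3.* An element of $D_\ell\setminus S^+$ is a constant, or is built from smaller elements of $D_\ell$ by a constructor or by $\mathsf{eval}$. Use claims 1 and 2 and the induction hypothesis.

Finally, when a projection or decryption succeeds on elements of $D$, both immediate subterms of its first argument lie in $D$. So claim 1 shows that $h$ commutes with these destructors too. Hence $h$ is a morphism. ∎

*Proof of Proposition 10.* View the two frames as scripts without inputs. All elements of $S^+$ are then rigid, no symbol is added, and $g$ is the identity. Saturation takes polynomial time, and there are polynomially many basic recipes. By Lemma 16, comparing the tests between them decides $\Phi\sqsubseteq\Psi$. The other inclusion is symmetric. ∎

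### 5.5 All in all: removing the generic symbols

Each application of a function symbol increases depth by at most one. So there is a polynomial bound $N$ on the depth of all generic values of subterms and basic recipes, in both scripts.

Let $L_0=\square_1$ and $L_{j+1}=L_j\odot\square_1$. Number the new constructors $w_1,w_2,\dots$. If $w_i$ has arity $r$, put
$$U_i=L_{i(N+1)}\big[\square_1\odot(\square_2\odot(\cdots\square_r))\big].$$
Let $\iota$ replace each $w_i$ by $U_i$ and, in recipes, the associated destructor by $U_i^{\mathsf{eval}}$.

**Lemma 17 (faithfulness).** *The map $\iota$ is injective on extended messages of depth at most $N$.*

*Proof.* Suppose $\iota s=\iota t$, and use induction. The only case that is not immediate is, up to symmetry, $s=w_i(\vec s)$. Then $\iota s=L_{i(N+1)}[z]$, where $z$ is the right-nested product of $\iota\vec s$.

Follow the left branch of $t$ through $j\le N$ symbols $\odot$, until reaching a subterm $t'$ with another root. Then $\iota t'=L_{i(N+1)-j}[z]$ is a product. So $t'=w_{i'}(\vec t\,)$ for some $i'$, and $\iota t'=L_{i'(N+1)}[z']$.

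Comparing right factors gives $z=z'$. Comparing sizes then gives $i(N+1)-j=i'(N+1)$. Hence $j=0$, $i=i'$ and $\iota\vec s=\iota\vec t$, and the induction hypothesis applies. ∎

*Proof of Theorem 9.* Let $\eta$ be the image of the generic play under $\iota$. It has polynomial DAG size.

The map $\iota$ preserves and reflects being a pair and being a ciphertext. By Lemma 17 it also reflects equality of generic values, in particular of keys. By (1) and the sentence following it, evaluation under $\eta$ is therefore exactly the image of generic evaluation, including failures. Tests of the scripts and tests between basic recipes have the same outcomes before and after applying $\iota$.

Item 1 now follows from Lemma 15(1). Item 2 for $\mathcal S'$ follows from Lemma 15(2). For $\mathcal S$, it follows from the same lemma applied with $\mathcal S'=\mathcal S$ and $h_0$ the identity. Under the assumptions of item 3, the hypotheses of Lemma 16 hold, so $\Phi\sqsubseteq\Psi$. ∎

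## 6 Conclusion and future work

The decidability of bounded trace equivalence and similarity for constructor-destructor subterm convergent systems does not survive the addition of one homomorphic rule. Static equivalence, reachability and diff-equivalence remain in P, NP and coNP for the resulting system. An exact extension of DeepSec to further primitives must therefore rely on more than the decidability of these problems.

Our reduction does not apply to labelled bisimilarity. The choice in $P+Q$ is resolved before any output, and our processes $P$ and $Q$ are never bisimilar. We do not know whether bounded bisimilarity is decidable for $\mathcal R_{\mathsf{hom}}$. We also leave open trace equivalence of simple processes with else branches.
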